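# A Short Proof for the Two Subnetwork Travelling Agent Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent tries a task at one site after another until it succeeds or runs out of sites, and then goes home. The sites succeed independently. They form two subnetworks, of sizes $n_1$ and $n_2$, with latencies that depend only on the subnetworks involved and are at least as large across subnetworks as within them. The main theorem of Moizumi and Cybenko states that an order of least expected time can be found in $O(n_1\log n_1+n_2\log n_2+(n_1+1)(n_2+1))$ steps. We give a short, self-contained proof. A reward for success makes one chosen site free of cost, after which the structure of an optimal tour follows from the sign of a single number. The proof allows the two subnetworks to lie at different distances from home. That case is part of the theorem, but a three-site example shows that the sorting assertion originally used to prove it can fail there.

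## 1 Introduction

Imagine looking for a rare book in the shops of two towns. Within a town, it is natural to try the shops in increasing order of time spent per chance of success. If that is always right, then one only has to decide when to change towns. But suppose that the road to the farther town passes through the nearer one. It may then pay to look into a small, unpromising shop on the way. We will see that stops of this kind, at the beginning and end of the trip, are the only exceptions needed.

Moizumi and Cybenko [MC] introduced the problem in order to plan the movements of software agents. It can be stated as follows.

**The Travelling Agent Problem** – An agent starts at a home site $s_0$ and tries a task at $n\ge1$ other sites, in an order of its choice. An attempt at site $v$ takes time $t_v$ and succeeds with probability $p_v$, independently of the other attempts. Moving from $x$ to $y$ takes time $l(x,y)$, called the latency. The agent returns home after the first success, or after $n$ failures. Find an order, or *tour*, of least expected total time.

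Some remarks on earlier work will place the proof.

- The proof in [MC] establishes a ratio rule of Smith's type [S] and extends it to subsequences. It then merges each excursion to the other subnetwork into a "metasite", computes a ratio for the metasite, and compares that ratio with those of its two neighbours. The conclusion is that each subnetwork is visited in sorted order, and dynamic programming interleaves the two lists.
- The closest other work that I know is that of Monma and Potts [MP], who use interchanges and dynamic programming in the same way to schedule job families with setup times. Two of the three rearrangements below are these classical interchanges, and the table indexed by positions in two sorted lists also comes from [MP, MC].
- Adjusting a price until one option breaks even is familiar from the theory of the Gittins index; see Weber [W]. Building a sequence at both ends is familiar from pyramidal salesman tours [GLS].
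- The present proof needs no ratio rule, no ratio for an excursion, and no separate treatment of adjacent sites. Its one comparison also shows that *when two sites are out of order, the less likely one is at an end of the tour*. I have not seen this fact elsewhere. It is what settles the case of unequal home latencies.

Section 2 contains the proof, followed by the example in which sorted order fails. Section 3 concludes.

## 2 The Travelling Agent Problem

Put $q_v=1-p_v$. For a sequence of sites $v_1v_2\cdots$, write $Q_i=q_{v_1}\cdots q_{v_i}$, with $Q_0=1$. The agent moves on from $v_i$ to $v_{i+1}$ with probability $Q_i$. Hence, with $v_0=v_{n+1}=s_0$, the tour $T=v_1\cdots v_n$ has expected time

$$
C(T)=\sum_{i=1}^{n}Q_{i-1}\bigl(t_{v_i}+p_{v_i}\,l(v_i,s_0)\bigr)+\sum_{i=0}^{n}Q_i\,l(v_i,v_{i+1}). \tag{1}
$$

**Assumption 1** *The sites other than $s_0$ form two subnetworks $S_1,S_2$, of sizes $n_1,n_2$. In either direction, the latency is $L_k$ within $S_k$, $L_{12}$ between $S_1$ and $S_2$, and $L_{0k}$ between $s_0$ and $S_k$. All times are nonnegative, $L_{12}\ge\max(L_1,L_2)$, and $0<p_v\le1$ for every $v\in S_1\cup S_2$.*

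This is Assumption 2 of [MC] without its further requirement $L_{0k}\ge L_k$, which we do not need. Number the subnetworks so that $S_1$ is nonempty and $L_{01}\le L_{02}$. (The home latency of an empty subnetwork can be chosen freely.)

### 2.1 The Cost of a Sequence

Charge $L_k$ of each onward move from a site $v\in S_k$ to the site itself. That is, define

$$
r_v=\frac{t_v+p_vL_{0k}+q_vL_k}{p_v},\qquad d(v,y)=l(v,y)-L_k,\qquad d(s_0,y)=l(s_0,y).
$$

Then $d$ vanishes within a subnetwork. For a nonempty sequence $X=v_1\cdots v_h$, put

$$
q(X)=Q_h,\qquad c(X)=\sum_{i=1}^{h}Q_{i-1}\,p_{v_i}r_{v_i}+\sum_{i=1}^{h-1}Q_i\,d(v_i,v_{i+1}).
$$

Equation (1) becomes

$$
C(T)=d(s_0,v_1)+c(T)+q(T)\,d(v_n,s_0). \tag{2}
$$

If $X$ ends at $x$ and $Y$ starts at $y$, then

$$
q(XY)=q(X)q(Y),\qquad c(XY)=c(X)+q(X)\bigl(d(x,y)+c(Y)\bigr). \tag{3}
$$

From now on, (2) is the definition of cost, and the $r_v$ may be any real numbers. The *type* of a sequence is the ordered pair of subnetworks in which it starts and ends. We use three properties of the cost.

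**(A) Substitution.** Suppose that a consecutive part $X$ of a sequence is replaced by $X'$, of the same type and with $q(X')=q(X)$. By (2) and (3), the cost ($c$ or $C$) changes by $c(X')-c(X)$ times the probability of reaching that part.

**(B) Reward.** Subtracting a constant $\rho$ from every $r_v$ lowers the cost of each tour by $\rho\sum_iQ_{i-1}p_{v_i}=\rho(1-\prod_vq_v)$. The optimal tours are therefore unchanged. This amounts to paying the agent $\rho$ upon success.

**(C) Shortcut.** A *dummy* $\circ$ is an extra site of some $S_k$ with $p_\circ=r_\circ=0$. Deleting a dummy from a tour does not increase $C$, except possibly when $k=1$ and the dummy is first or last.

To check (C), let $x,y$ be the dummy's neighbours, counting home. The saving is a nonnegative multiple of $d(x,\circ)+d(\circ,y)-d(x,y)$. This quantity is $0$ if $x$ or $y$ is in $S_k$. It is $2L_{12}-L_1-L_2\ge0$ if both are in the other subnetwork. If $k=2$, one neighbour is home and the other is in $S_1$, it is $(L_{02}-L_{01})+(L_{12}-L_2)\ge0$.

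### 2.2 The Two Subnetwork Case

The following is Theorem 6 of [MC]. As there, an arithmetic operation or a comparison counts as one step.

**Theorem 1** *Under Assumption 1, an optimal tour can be computed in $O(n_1\log n_1+n_2\log n_2+(n_1+1)(n_2+1))$ steps.*

**Outline of the proof** – Assertion 1 says which pairs of sites can be out of order. Assertion 2 cuts the tour at the least likely site of $S_1$ and finds the two pieces by dynamic programming.

**Proof** – Sort each subnetwork into a list by increasing $r_v$, breaking ties arbitrarily. This accounts for the logarithmic terms. An *inversion* of a sequence is a pair $(u,v)$ from one subnetwork such that $u$ precedes $v$ in the sequence but follows it in the list.

**Assertion 1** – *There is an optimal tour in which every inversion $(u,v)$ lies in $S_1$ and satisfies one of the following:*

- *$p_u<p_v$, and $u$ is the first site of the tour;*
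- *$p_v<p_u$, and $v$ is the last site of the tour.*

We may suppose that all $p_v<1$ and that $r_v$ increases strictly along each list. Indeed, multiply each $p_v$ by $1-\varepsilon$, and add to each $r_v$ its list position times $\varepsilon$. This does not change which tours have the asserted property. Some one tour is optimal for arbitrarily small $\varepsilon>0$, and by continuity it is optimal for $\varepsilon=0$.

Take any optimal tour and an inversion $(u,v)$ in it. Let $M$ be the possibly empty sequence between $u$ and $v$. By (B), we may assume that $r_v=0$. Then $v$ costs nothing, while $u$ costs $e=p_ur_u>0$. Let $\circ$ denote a dummy in the subnetwork of $u$ and $v$, and put $W=c(\circ M\circ)$. By (3),

$$
\begin{aligned}
c(u\,M\,v)&=e+q_uW,\\
c(v\,M\,u)&=q_v\,q(M)\,e+q_vW,\\
c(\circ\,M\,v\,u)&=q_v\,q(M)\,e+W,\\
c(v\,u\,M\,\circ)&=q_v\,e+q_uq_vW.
\end{aligned}
$$

These four sequences have the same type and the same $q$, so (A) applies, and $u$ is reached with positive probability. In each of the last three lines, the coefficient of $e$ is less than $1$.

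By optimality, the second line is not smaller than the first. Hence $q_vW>q_uW$, that is, $(p_u-p_v)W>0$.

- If $W<0$, then $p_u<p_v$, and the third line is smaller than the first. Substituting it and deleting the dummy gives a better tour by (C), unless $u$ is first and lies in $S_1$.
- If $W>0$, then $p_v<p_u$, and the fourth line is smaller than the first. In the same way, $v$ must be last and lie in $S_1$.

This proves Assertion 1.

**Assertion 2** – *Given the lists, an optimal tour can be found in $O((n_1+1)(n_2+1))$ steps.*

Let $m$ be a site of $S_1$ with the least probability of success. Let $a_1,\dots,a_{n_1-1}$ be the list of $S_1$ with $m$ removed, and let $b_1,\dots,b_{n_2}$ be the list of $S_2$. Write the tour of Assertion 1 as $P\,m\,R$. The sites of $P$ form a set

$$
U_{ij}=\{a_1,\dots,a_i,b_1,\dots,b_j\}
$$

for some $i,j\ge0$. This is clear if $m$ is first or last. Otherwise, Assertion 1 and the minimality of $p_m$ show that no inversion involves $m$ or a site of $S_2$, which gives the same conclusion. Furthermore, every inversion of $P$ involves its first site, and every inversion of $R$ involves its last site.

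Build a table whose cell $(i,j)$ holds at most four orderings of $U_{ij}$. Cell $(0,0)$ holds the empty sequence. The candidates for any other cell $(i,j)$ are obtained by

- attaching $a_i$ at either end of an entry of cell $(i-1,j)$, if $i>0$;
- attaching $b_j$ at either end of an entry of cell $(i,j-1)$, if $j>0$.

For each type that occurs, keep one candidate with the least $c$.

*If all inversions of an ordering $X$ of $U_{ij}$ involve its first site, then cell $(i,j)$ holds $X$ or an ordering of the same type and no greater cost.* This holds for the empty sequence, and we use induction on $i+j$. Suppose that $X$ ends at $y\in S_1$. Either $y=a_i$, or $(a_i,y)$ is an inversion and so $a_i$ is first. In both cases $a_i$ is at an end of $X$. Remove it, apply the induction hypothesis to what remains, and reattach it at the same end. By (A), this gives a candidate of the same type as $X$ and no greater cost. If $y\in S_2$, use $b_j$ instead.

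In particular, the table contains a substitute for $P$. Build a second table by the same rule from the two lists reversed. By the same induction, with "first" and "last" exchanged, it contains a substitute for $R$. Now evaluate, for every $(i,j)$, the at most sixteen tours $P'\,m\,R'$ with $P'$ in cell $(i,j)$ of the first table and $R'$ in cell $(n_1-1-i,\,n_2-j)$ of the second. By (A), one of these tours costs no more than $P\,m\,R$, so the cheapest is optimal.

For each entry, store its type, $c$ and $q$, together with its predecessor and the attachment made. By (2) and (3), each cell and each evaluation takes constant time. The best tour is recovered from the predecessors in $O(n_1+n_2)$ steps. Q.E.D.

### 2.3 Discussion

When $L_{01}=L_{02}$, property (C) has no exception, by symmetry. The last two lines of the comparison in Assertion 1 then exclude all inversions: one improves the tour if $W\le0$, and the other if $W\ge0$. A single table that appends sites from the two full lists finishes the proof. Thus the swap $vMu$, the site $m$ and the second table are needed only for unequal home latencies.

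In that case inversions can be unavoidable. Take

$$
L_1=L_2=L_{12}=L_{01}=1,\qquad L_{02}=2,
$$

with $S_1=\{u,v\}$, $S_2=\{w\}$ and

$$
(p_u,t_u)=(0.1,\,0),\qquad (p_v,t_v)=(0.5,\,3),\qquad (p_w,t_w)=(0.5,\,0).
$$

These data satisfy Assumption 2 of [MC] and the triangle inequality. Since $r_v=8<10=r_u$, sorted order puts $v$ before $u$. But (1) gives

$$
C(vuw)=6.4,\qquad C(vwu)=6,\qquad C(wvu)=5.75,\qquad C(uwv)=5.15.
$$

So no sorted tour is optimal, contrary to Assertion 1 of [MC]. The discrepancy enters in Step 1 of the argument there, where $L_{01}-L_{02}+L_{12}-L_1$ is equated with $L_{12}-L_1$. Theorem 1 shows that the running time claimed in [MC] is nevertheless attainable for all home latencies.

## 3 Conclusion

The two subnetwork theorem rests on one comparison. Once a reward has made the later site of an inverted pair free, everything between the two sites enters through a single number. Its sign identifies the less likely site and forces that site to an end of the tour. A dynamic program with constant work per cell then finds an optimal tour under Assumption 1, whether or not the two home latencies agree.

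## References

[GLS] P. C. Gilmore, E. L. Lawler and D. B. Shmoys, Well-solved special cases, in *The Traveling Salesman Problem* (E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan and D. B. Shmoys, eds.), Wiley, 1985, 87–143.

[MC] K. Moizumi and G. Cybenko, The Travelling Agent Problem, preprint, Dartmouth College, February 1998. A journal version appeared in *Mathematics of Control, Signals and Systems* 14 (2001), 213–232. All numbering and comments above refer to the preprint.

[MP] C. L. Monma and C. N. Potts, On the complexity of scheduling with batch setup times, *Operations Research* 37 (1989), 798–804.

[S] W. E. Smith, Various optimizers for single-stage production, *Naval Research Logistics Quarterly* 3 (1956), 59–66.

[W] R. R. Weber, On the Gittins index for multiarmed bandits, *Annals of Applied Probability* 2 (1992), 1024–1033.
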